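# Identification of the covariance matrices of a multivariate dynamic linear model: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Wilkinson and Goldstein that certain quadratic observables identify the covariance structure of a two-step invertible dynamic linear model. Their observable is shown to be, apart from a telescoping term, the product of two noisy measurements of one residual. Their representation theorem for $n$-step exchangeable collections is obtained without forming averages. A condition on products of different residuals, used tacitly in the original proof, is made explicit and shown to be necessary.

## 1 Introduction

The two covariance matrices of a dynamic linear model are hard to learn about because every observation mixes both sources of variation. Wilkinson and Goldstein (1995), hereafter WG, separate them without distributional assumptions. Their main result is an identification theorem: their Theorem 3, restated for matrix objects as their Theorem 4.

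The original proof has four stages. The representation theorem of Goldstein (1986) is extended to $n$-step exchangeable collections by showing that arithmetic means are Cauchy. The squared one-step and two-step differences of the series are argued to be collections of this kind. Both limits are calculated, and the two resulting matrix equations are solved. The theory is also presented in Wilkinson (1995), and Wilkinson (1996) follows the same route for the locally linear model. The measurement difference method of control theory likewise solves a system of moment equations; see Kost, Duník, Punčochař and Straka (2025).

In this paper, identification is deduced from one algebraic identity and a one-line bound on an average. The proof needs no exchangeability property of the observables, never expands the two-step difference in residuals, and solves no equations. The representation theorem is proved by taking the weak limit of the sequence itself, which removes the Cauchy estimate.

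Both devices have earlier sources. Weak limits are obtained from limits of inner products in Rényi (1963). The resulting decomposition for $n=1$ is familiar in model theory; see the appendix of Chevalier and Hrushovski (2021). Estimating an error variance by a product of two differences goes back to Grubbs (1948), and Roll (1984) uses such a product for a random walk observed with noise. The contribution here is their application to the theorems of WG.

One hypothesis needs care. WG delete the products of different residuals from their averages, a step which their stated assumptions do not justify. We prove the theorem under a condition equivalent to that deletion, and derive the condition from a simple moment specification. The appendix shows that the theorem is false whenever the condition fails, so no generality is lost.

## 2 The dynamic linear model

The observations $X_t$, of length $r$, and the states $\Theta_t$, of length $p$, satisfy

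$$X_t=F^{\rm T}\Theta_t+\nu_t,\qquad \Theta_t=G\Theta_{t-1}+\omega_t\qquad(t\ge1),\tag{1}$$

with $F$ and $G$ known. The residuals $\nu_1,\omega_1,\nu_2,\omega_2,\dots$ are mutually uncorrelated, with zero means and finite fourth moments. As in the theorem of WG, the model is *two-step invertible with invertible $H$*: there is an invertible $r\times r$ matrix $H$ with $HF^{\rm T}=F^{\rm T}G$. We put $w_t=F^{\rm T}\omega_t$.

Random matrices are given the inner product

$$(A,B)={\rm E}\,{\rm Tr}(AB^{\rm T})=\sum_{i,j}{\rm E}(A_{ij}B_{ij}).\tag{2}$$

Convergence in its norm is the same as mean square convergence of every entry, so one argument covers both the scalar and the matrix analysis. For vectors, we write

$$[u]=uu^{\rm T},\qquad u\circ v=\tfrac12(uv^{\rm T}+vu^{\rm T}),$$

so that $[u-v]=[u]+[v]-2\,u\circ v$.

## 3 Quadratic products

### 3.1 Unobservable products

Following WG, each of the sequences $[\omega_t]$ and $[\nu_t]$ is taken to be second-order exchangeable. That is, the means and covariances of its entries are unchanged by permutations of $t$. The case $n=1$ of Theorem 1 below, applied to the entries, gives

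$$[\omega_t]=V^\omega+S^\omega_t,\qquad [\nu_t]=V^\nu+S^\nu_t,\tag{3}$$

where each of $S^\omega_t$ and $S^\nu_t$ is an orthogonal sequence of constant norm. The random matrices $V^\omega$ and $V^\nu$ are the underlying covariance matrices about which we wish to learn.

A *cross term* is a sequence $u_tv_t^{\rm T}$, where $u_t$ and $v_t$ are two different members of the list $w_t,\nu_t,w_{t-1},\nu_{t-1},\nu_{t-2}$. Cross terms are bounded in norm, since $\|uv^{\rm T}\|^2={\rm E}(|u|^2|v|^2)\le\|[u]\|\,\|[v]\|$. A natural specification for them is the following.

> **(C)** For some $n$, every cross term satisfies $(u_sv_s^{\rm T},u_tv_t^{\rm T})=0$ whenever $|s-t|\ge n$.

This holds with $n=3$ if products of components of four different residuals have expectation zero. In particular, it holds if the residuals are independent with mean zero given some unknown parameters.

### 3.2 Observable products

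The observables of WG are

$$X'_t=X_t-HX_{t-1}\quad(t\ge2),\qquad X''_t=X_t-H^2X_{t-2}\quad(t\ge3).$$

By (1), $X'_t=w_t+\nu_t-H\nu_{t-1}$. For $t\ge3$ we therefore have two measurements of $\nu_{t-1}$:

$$\begin{aligned}a_t&=X'_{t-1}&&=\nu_{t-1}+(w_{t-1}-H\nu_{t-2}),\\ b_t&=-H^{-1}X'_t&&=\nu_{t-1}-H^{-1}(w_t+\nu_t).\end{aligned}\tag{4}$$

Their difference is

$$a_t-b_t=H^{-1}X_t-HX_{t-2}=H^{-1}X''_t.\tag{5}$$

The only residual common to $a_t$ and $b_t$ is $\nu_{t-1}$. Hence

$$a_t\circ b_t=[\nu_{t-1}]+L_t,\qquad [X'_t]=[w_t]+[\nu_t]+[H\nu_{t-1}]+K_t,\tag{6}$$

where $L_t$ and $K_t$ are finite sums of cross terms, each multiplied on the left and right by fixed matrices.

## 4 $n$-step exchangeability

### 4.1 $n$-step exchangeable collections

Let $\mathcal V$ be a real inner-product space spanned by some constant entities and by random entities $Y_{jk}$, where $k=1,2,\dots$. Let $\mathcal H$ be its completion, and let ${\rm E}$ be orthogonal projection onto the closed span of the constants.

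The collection is *generalised second-order $n$-step exchangeable* if ${\rm E}(Y_{jk})=e_j$ for all $k$, and $(Y_{ik},Y_{jl})$ depends only on $i$, $j$ and $|k-l|$, taking a single value $c_{ij}$ for $|k-l|\ge n$. Symmetry of the inner product gives $c_{ij}=c_{ji}$.

### 4.2 The representation

**Theorem 1** (WG, Theorem 1). *Such a collection may be written $Y_{jk}=\mu_j+R_{jk}$, with $\mu_j\in\mathcal H$, where for all $i,j,k,l$*

$${\rm E}(\mu_j)=e_j,\qquad {\rm E}(R_{jk})=0,$$

$$(\mu_i,\mu_j)=(\mu_i,Y_{jk})=c_{ij},\qquad(\mu_i,R_{jk})=0,$$

$$(R_{ik},R_{jl})=(Y_{ik},R_{jl})=(Y_{ik},Y_{jl})-c_{ij}.$$

*In particular, the $R_{jk}$ are $n$-step exchangeable, and $(R_{ik},R_{jl})=0$ for $|k-l|\ge n$.*

*Proof.* For $Z\in\mathcal V$, the sequence $(Y_{ik},Z)$ is constant from some $k$ onwards. Since $\mathcal V$ is dense and $\|Y_{ik}\|$ does not depend on $k$, the sequence converges for every $Z\in\mathcal H$, and its limit is a bounded linear functional of $Z$. Every such functional on a Hilbert space is the inner product with a vector, so there is $\mu_i\in\mathcal H$ with

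$$(\mu_i,Z)=\lim_{k\to\infty}(Y_{ik},Z)\qquad\forall Z\in\mathcal H.$$

Taking $Z$ to be a constant, then $Y_{jl}$, then $\mu_j$, gives in turn

$${\rm E}(\mu_i)=e_i,\qquad(\mu_i,Y_{jl})=c_{ij},\qquad(\mu_i,\mu_j)=c_{ij}.$$

The statements about $R_{jk}=Y_{jk}-\mu_j$ follow by subtraction. $\square$

**Lemma 2.** *Suppose that $\|R_k\|\le\beta$ for all $k$, and that $(R_k,R_l)=0$ for $|k-l|\ge n$. Then*

$$\Big\|\frac1m\sum_{k=1}^mR_k\Big\|^2\le\frac{(2n-1)\beta^2}{m}.$$

*Proof.* At most $(2n-1)m$ of the inner products $(R_k,R_l)$ with $k,l\le m$ are non-zero, and none exceeds $\beta^2$. $\square$

We say that a sequence $A_t$ *identifies* $A$, written $A_t\leadsto A$, if its arithmetic means converge to $A$ in norm. Lemma 2 gives $Y_{jk}\leadsto\mu_j$, so for $n$-step exchangeable collections this agrees with the definition of WG. Identification is preserved by sums, by multiplication by fixed matrices, and by shifts of the index.

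### 4.3 Identification of the covariance structure

**Theorem 3** (WG, Theorem 3). *Suppose that (C) holds or, more generally, that $K_t\leadsto0$ and $L_t\leadsto0$. For $t\ge3$, put*

$$M_t=\tfrac12\Big([X'_t]-H^{-1}\big([X''_t]-[X'_t]\big)(H^{-1})^{\rm T}\Big),\qquad N_t=[X'_t]-M_t-HM_tH^{\rm T}.$$

*(i) The collection $\{M_t\}$ identifies $V^\nu$.*

*(ii) The collection $\{N_t\}$ identifies $F^{\rm T}V^\omega F$.*

*Proof.* Under (C), Lemma 2 applies to every cross term, so $K_t\leadsto0$ and $L_t\leadsto0$. The lemma always applies to $S^\omega_t$ and $S^\nu_t$. Thus (3) and (6) give

$$a_t\circ b_t\leadsto V^\nu,\qquad[X'_t]\leadsto F^{\rm T}V^\omega F+V^\nu+HV^\nu H^{\rm T}.\tag{7}$$

By (4) and (5), $2M_t=[X'_t]+[b_t]-[a_t-b_t]$. That is,

$$M_t=a_t\circ b_t+\tfrac12\big([X'_t]-[X'_{t-1}]\big).\tag{8}$$

The sequences $[X'_t]$ and $[X'_{t-1}]$ identify the same matrix, so $M_t\leadsto V^\nu$. This is (i). Part (ii) follows from (i) and the second limit in (7). $\square$

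### 4.4 Example

For the locally constant model that WG use for sales data, $F=G=H=I$. The two measurements of $\nu_{t-1}$ are the amounts by which $X_{t-1}$ exceeds its neighbours:

$$a_t=X_{t-1}-X_{t-2},\qquad b_t=X_{t-1}-X_t.$$

Theorem 3 says that $[X'_t]-\frac12[X''_t]$ identifies $V^\nu$, and that $[X''_t]-[X'_t]$ identifies $V^\omega$.

## 5 Matrix objects

### 5.1 Identification in the matrix space

The matrix space $\mathcal M$ of WG is the closed span, under (2), of the constant matrices together with

$$[X'_t],\ [HX'_t],\ [H^{-1}X'_t]\quad(t\ge2),\qquad[X''_t],\ [H^{-1}X''_t]\quad(t\ge3).\tag{9}$$

**Theorem 4** (WG, Theorem 4). *Both identifications of Theorem 3 hold in $\mathcal M$.*

*Proof.* The matrices

$$2M_t=[X'_t]+[H^{-1}X'_t]-[H^{-1}X''_t],\qquad 2HM_tH^{\rm T}=[HX'_t]+[X'_t]-[X''_t]$$

lie in $\mathcal M$, and hence so does $N_t$. The convergence in Theorem 3 is in the norm of $\mathcal M$, which is closed. $\square$

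### 5.2 Adjustment

Let $D_m$ be spanned by the constants and the matrices (9) with $t\le m$. The adjusted expectation ${\rm E}_{D_m}$ is orthogonal projection onto $D_m$. It is therefore at least as close to its target as the mean of $M_3,\dots,M_m$, or of $N_3,\dots,N_m$. So

$${\rm E}_{D_m}(V^\nu)\to V^\nu,\qquad{\rm E}_{D_m}(F^{\rm T}V^\omega F)\to F^{\rm T}V^\omega F.$$

Under (C), the squared errors are $O(1/m)$, because $M_t-V^\nu$ and $N_t-F^{\rm T}V^\omega F$ are finite sums of fixed linear images of sequences covered by Lemma 2.

## 6 Conclusions

Each observational residual can be measured once from the preceding observation and once from the following one, and the two measurements share no other residual. Their product therefore identifies $V^\nu$. Identity (8) shows that the observable of WG is this product plus a telescoping term, and the state contribution follows by subtraction.

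## Appendix: Comparison with the original hypotheses

The proofs above do not depend on this appendix.

**The condition is the one used by WG.** In proving their Lemma 2, WG delete from the averages the sums of cross terms in $[X'_t]$ and in $[X''_t]$. The first sum is $K_t$. By (4) and (5),

$$[X''_t]=[X'_t]+H[X'_{t-1}]H^{\rm T}-2H(a_t\circ b_t)H^{\rm T},$$

so the second is $K_t+HK_{t-1}H^{\rm T}-2HL_tH^{\rm T}$. As $H$ is invertible, both deletions are valid exactly when $K_t\leadsto0$ and $L_t\leadsto0$.

**The condition is necessary.** Suppose that (i) and (ii) hold. Then $[X'_t]=N_t+M_t+HM_tH^{\rm T}$ gives the second limit in (7), and (8) gives the first. By (6), $K_t\leadsto0$ and $L_t\leadsto0$.

**The condition is not automatic.** Take $r=p=1$, $F=G=H=1$ and $\Theta_0=0$. Let $\epsilon,\nu_1,\nu_2,\dots$ be independent fair signs, and put $\omega_t=\epsilon\nu_t$. The residuals are uncorrelated with mean zero, the pairs $(\omega_t,\nu_t)$ are exchangeable, and $V^\nu=V^\omega=1$. The stated assumptions of WG hold. (Their requirement ${\rm Cov}(\Theta_s,\omega_t)=0$ must be read for $s<t$, since imposing it for all $s$ forces $\omega_t=0$.) However,

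$$a_tb_t=1+\epsilon+\big\{(1+\epsilon)\nu_{t-2}\nu_t-\nu_{t-2}\nu_{t-1}-(1+\epsilon)^2\nu_{t-1}\nu_t\big\}.$$

The term in braces identifies zero, by Lemma 2 with $n=3$. So does the telescoping term in (8), since $X'_t$ is bounded. Thus $M_t$ identifies $1+\epsilon$, which is not $V^\nu$.

**Exchangeability of the observables.** WG treat their observables as $n$-step exchangeable. Suppose that all joint moments of the residuals up to order four are unchanged by permutations of time. Each of $M_t$ and $N_t$ is a fixed quadratic function of the residuals in the window $\{t-2,t-1,t\}$. A permutation carries any pair of windows to any translate of that pair, and any disjoint pair to any other disjoint pair. Each sequence is therefore 3-step exchangeable in $\mathcal M$. Under the hypothesis of Theorem 3, their mean components in Theorem 1 are $V^\nu$ and $F^{\rm T}V^\omega F$.

The same argument applies to the collections of entries, except that at lags one and two the inner product of two different entries may depend on which comes first. This does not affect the displayed identities of Theorem 1, whose proof uses no inner products at lags $1,\dots,n-1$.
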